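# A robust correctness theorem for the causal ordering algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dash and Druzdzel proved that every one-to-one assignment of equations to variables is consistent with the output of Simon's causal ordering algorithm (COA). Their theorem says nothing about the interior of a cluster, and a single feedback loop can make the whole system one cluster. We prove a robust version for finite self-contained systems with $n$ variables. Suppose that the causal graph of each assignment falls into strong components of at most $b$ variables after at most $d$ variables, chosen for that graph, are deleted. Then one acyclic refinement of COA's output, with clusters of at most $3b$ variables, is consistent with every assignment outside a set of $O((\sqrt{dn}+n/\sqrt b)\log^8(2b))$ variables. This set may depend on the assignment. The refinement is found in expected polynomial time. If the deletions make each graph acyclic, the bound improves to $O((d+n/b)\log^3(2b))$, which is optimal up to the logarithmic factor when $6b\le d\le n/2$.

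## 1. Introduction

Simon's causal ordering algorithm [19] divides a system of structural equations into clusters and orders them. A causal model contains more information, since it also says which equation determines which variable. Dash and Druzdzel [7] showed that every such assignment gives a graph consistent with COA.

Among the orderings that all assignments respect exactly, COA's is the finest. We ask how much finer an ordering can be if each assignment may depart from it at a few variables. We show that a fine common ordering exists whenever every assignment, taken separately, is sufficiently close to having small feedback components.

### 1.1. Preliminaries

Think of each assignment as the opinion of an expert who accepts the equations. For a cluster size $b$, two numbers describe the feedback in the system.

- The *individual error* $d_b$ is the least $d$ such that each expert can delete at most $d$ variables from their own graph and leave strong components of at most $b$ variables. Different experts may obtain unrelated components, in unrelated orders.
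- The *common error* $D_b$ is the least $D$ such that a single ordering, with clusters of at most $b$ variables, is consistent with each expert outside a set of at most $D$ variables.

It is easy to see that $d_b\le D_b$. Since the COA clusters are the strong components of every expert's graph, the theorem of [7] gives the converse at zero: $d_b=0$ implies $D_b=0$. Our main result, Theorem 1, extends this converse to positive errors. For every finite self-contained system,
$$D_{3b}=O\Big(\big(\sqrt{d_b\,m}+m/\sqrt b\,\big)\log^8(2b)\Big),$$
where $m$ is the number of variables in COA clusters larger than $b$. The constant is absolute, and the equations may have any length. If $d_b=0$, then $m=0$, our ordering is COA's, and we recover the theorem of [7].

Theorem 1 also gives a bound that is linear in $d_1$, and an algorithm that attains both bounds. Theorem 2 removes the factor $\log^8(2b)$, at the price of a smaller exponent, when the equations have bounded average length.

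### 1.2. Previous work

The exact theory goes back to Dulmage and Mendelsohn [8]. Nayak [17] proved that all assignments have the same ancestral relation, and Gonçalves and Porto [11] give a detailed account of the resulting algorithm. Blom, van Diepen and Mooij [3] extend COA to arbitrary bipartite graphs and derive consequences for interventions and independence. Mooij [16] builds a theory of causal reasoning on the same ordering. On a self-contained system all these constructions have Simon's clusters, whereas ours divides them.

The closest quantitative results that we know concern width. Hatzel, Rabinovich and Wiederrecht [13] relate the directed treewidth of the graph defined by a perfect matching to a parameter independent of that matching. Bowler et al. [5] make the relation linear. For width, therefore, one assignment speaks for all. Example 2 shows that this fails in our problem. The undirected counterpart of a small individual error is hyperfiniteness; see Lovász [15].

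Several of our tools are borrowed. The algorithm uses spreading metrics [9], which Lee [14] applied to partitions into small pieces, and the random partitions of [6,10]. Mixing two matchings along segments of their alternating cycles is an idea of Arora, Frieze and Kaplan [1]. It yields matchings that are only nearly perfect, and concentration is in general impossible for perfect ones [2]. Our hypothesis concerns perfect matchings only, so our main task is to repair the mixture wherever the system expands. Line-like parts are also the obstacle in the measurable rounding of Bowen, Kun and Sabok [4]. The linear bound uses results of Gurvits [12] and Vontobel [20].

### 1.3. Notation

Let $E$ be a finite set of equations and let $V=\mathrm{Params}(E)$ be its set of $n$ variables. The members of $\Omega=V\cup E$ are *elements*. An *incidence* is a pair $(v,e)$ with $v\in\mathrm{Params}(e)$. The set $I$ of incidences makes $\Omega$ a bipartite graph. A partition of $\Omega$ *cuts* an incidence if it separates its ends. We write $\partial K$ for the set of incidences with exactly one end in $K$.

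For $y,\tau\in\mathbb R^I$ and $C\subseteq I$, put
$$y(\tau)=\sum_{a\in I}y_a\tau_a,\qquad y(C)=\sum_{a\in C}y_a,\qquad |y|_C=\sum_{a\in C}|y_a|.$$
An assignment, or *mapping*, is a perfect matching, and we identify it with its indicator vector. A *mixed mapping* is a convex combination of mappings. By Birkhoff's theorem, the mixed mappings are exactly the nonnegative vectors with total weight 1 at every element.

A *potential* is a function $h:\Omega\to\mathbb R$. Put
$$\nabla h(v,e)=h(v)-h(e),\qquad \mathrm{cost}(h)=\sum_{v\in V}h(v)-\sum_{e\in E}h(e).$$
For every mixed mapping $x$,
$$x(\nabla h)=\mathrm{cost}(h).\tag{1}$$
If a mapping exists, Egerváry's theorem states that
$$\max_{\varphi}\varphi(\tau)=\min\{\mathrm{cost}(h):\nabla h\ge\tau\},\tag{2}$$
with an integer minimizer when $\tau$ is integer. See [18] for both theorems.

Throughout, $b$ is a positive integer, $B=2b$, $L=\lceil\log_2(2B^2)\rceil$, and $r$ is the least power of two with $r\ge B^3$. All implied constants are absolute.

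### 1.4. Feedback and COA: Examples

Call a variable an *exception* if its assigned equation lies in a different cluster. The number of exceptions is then the number of cut incidences in the mapping. Hence, if a partition cuts weight $\beta$ of a mixed mapping, some mapping has at least $\beta$ exceptions. In the examples, clusters have at most $3b$ variables.

**Example 1 (a ring).** Let $e_i$ contain $v_{i-1}$ and $v_i$, with indices modulo $n>3b$. COA returns one cluster. There are two mappings, and both graphs are directed cycles, so $d_1=1$. Every admissible partition cuts at least $n/(3b)$ incidences, so one of the mappings has at least $n/(6b)$ exceptions. The common error is therefore not bounded by any function of the individual error alone.

**Example 2 (one expert is not enough).** Arrange $t\ge2$ layers of $w$ variables in a circle. Give each variable an equation containing it and the whole preceding layer. The graph of this mapping becomes acyclic when one layer, a fraction $1/t$ of the variables, is deleted.

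Now spread each equation uniformly over the preceding layer. In this mixed mapping an equation has weight at most $3b/w$ inside its own cluster. So some mapping has at least $(1-3b/w)n$ exceptions. Our hypothesis cannot be replaced by one about a single mapping.

**Example 3 (a lower bound).** Let $6b\le d\le n/2$. Take $d$ equations that all contain the same $d$ variables, together with a disjoint ring on $n-d$ variables. Then $d_1=d$. The uniform mixture of all mappings has cut weight at least
$$(d-3b)+\frac{n-d}{6b}\ \ge\ \frac d2+\frac n{12b}.$$

## 2. The causal ordering algorithm at resolution $b$

**Definition 1 (causal model).** A system is *self-contained* if it has a mapping, that is, a bijection $\varphi:V\to E$ with $v\in\mathrm{Params}(\varphi(v))$ for every $v$. The graph $\mathrm{DiG}(\varphi)$ has an arc $u\to v$ whenever $u\ne v$ and $u\in\mathrm{Params}(\varphi(v))$.

By Hall's theorem, this agrees with the definition in [7]. All systems below are finite and self-contained.

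**Definition 2 (ordering).** An *ordering* $\Pi$ is a linearly ordered partition of $\Omega$ into *cells* such that, for every incidence $(v,e)$, the cell of $v$ is not later than the cell of $e$. The variables of a cell, if there are any, form a *cluster*. The *partial causal graph* $\mathrm{PCG}(\Pi)$ has an arc from a variable $u$ to a cluster not containing $u$ whenever $u$ occurs in an equation of that cluster's cell. We say that this equation *produces* the arc.

The graph $\mathrm{PCG}(\Pi)$ is acyclic. COA repeatedly removes a minimal nonempty set of equations containing exactly as many remaining variables as equations, together with those variables. The removed sets, in order, form an ordering $\mathrm{COA}(E)$. Its cells are *balanced*, meaning that each has equally many variables and equations. We do not require this of other orderings.

**Definition 3 (exception).** A variable $v$ is an *exception* of $\varphi$ to $\Pi$ if $v$ and $\varphi(v)$ lie in different cells.

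**Definition 4 (individual and common error).** The number $d_b(E)$ is the least $d$ such that every mapping $\varphi$ has a set $Z$ of at most $d$ variables for which the strong components of $\mathrm{DiG}(\varphi)-Z$ have at most $b$ variables. The number $D_b(E)$ is the least $D$ for which there is an ordering, with clusters of at most $b$ variables, to which every mapping has at most $D$ exceptions.

**Definition 5 (flat component).** A potential $g$ is *monotone* if $\nabla g\ge0$. An incidence is *flat* if $\nabla g=0$ on it. The *flat components* are the connected components of $\Omega$ under the flat incidences.

**Definition 6 (relaxed error).** Let $\Lambda_b(E)$ be the minimum of $\mathrm{cost}(h)$ over potentials $h$ and pseudometrics $\rho:\Omega^2\to[0,1]$ satisfying
$$\rho(v,e)\le\nabla h(v,e)\ \ \text{ for }(v,e)\in I,\qquad \sum_{u'\in\Omega}\big(1-\rho(u,u')\big)\le B\ \ \text{ for }u\in\Omega.$$

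This is a feasible linear program of polynomial size.

**Definition 7 (the algorithm $\mathrm{COA}_b$).**

1. Compute $\mathrm{COA}(E)$. Let $E'$ be the system consisting of the cells with more than $b$ variables, with all incidences between different cells erased. Let $m$ be its number of variables. If $m=0$, return $\mathrm{COA}(E)$. Steps 2–4 operate on $E'$.
2. Find an optimal pair $(h,\rho)$ for $\Lambda=\Lambda_b(E')$. Put $\gamma=1/(32L)$.
3. Perform $L$ independent rounds. In each, draw uniformly a linear order of the elements, a radius $R\in[1/8,1/4]$ and a shift $\xi\in[0,1)$. Group the elements according to the first element within distance $R$ of them. Let $p(u)$ be the distance from $u$ to the elements outside its group, or 1 if there are none. Form
$$g_1=\lfloor h/\gamma+\xi\rfloor,\qquad g_2=\lfloor (h+p)/\gamma+\xi\rfloor.$$
Let $g$ be the sum of these $2L$ potentials.
4. Add 1 to $g$ at each variable whose flat component has more than $3b$ elements. If $\mathrm{cost}(g)>192L^2\Lambda+2m/b$, return to Step 3.
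5. In $\mathrm{COA}(E)$, replace each large cell by the flat components of $g$ that it contains, in order of decreasing $g$. Return the result.

## 3. Correctness of $\mathrm{COA}_b$

We first say what consistency means in the presence of exceptions.

**Definition 8 (consistency outside a set).** $\mathrm{DiG}(\varphi)$ is *consistent with* $\mathrm{PCG}(\Pi)$ *outside* $Z\subseteq V$ if the following hold.

1. If an equation not in $\varphi(Z)$ produces an arc from $u$ to a cluster, then $\mathrm{DiG}(\varphi)$ has an arc from $u$ to a member of that cluster.
2. If $\mathrm{DiG}(\varphi)$ has an arc $u\to v$ with $v\notin Z$, then either $u$ and $v$ share a cluster, or $\mathrm{PCG}(\Pi)$ has an arc from $u$ to the cluster of $v$.

For $Z=\emptyset$ this is Definition 12 of [7]. In general it compares the two graphs after the variables of $Z$ have been manipulated and their equations discarded.

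**Lemma 1.** *Let $Z$ be the set of exceptions of a mapping $\varphi$ to an ordering $\Pi$.*

*(i) $\mathrm{DiG}(\varphi)$ is consistent with $\mathrm{PCG}(\Pi)$ outside $Z$, and every strong component of $\mathrm{DiG}(\varphi)-Z$ lies in a cluster. Hence $d_b\le D_b$.*

*(ii) If all cells are balanced, then $Z=\emptyset$.*

*(iii) The flat components of an integer monotone potential $g$, listed by decreasing $g$, form an ordering with $|Z|\le\mathrm{cost}(g)$.*

**Proof.** An equation $e\notin\varphi(Z)$ shares its cell with $\varphi^{-1}(e)$, and a variable $v\notin Z$ shares its cell with $\varphi(v)$. This gives both conditions of Definition 8. No arc of $\mathrm{DiG}(\varphi)-Z$ leads to an earlier cell, which completes (i).

For (ii), number the cells in order. The number of $\varphi(v)$ is at least that of $v$, and by balance the two have the same sum over $V$. They are therefore equal for every $v$.

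For (iii), each incidence between different flat components leads to a later cell and has $\nabla g\ge1$. Thus $|Z|\le\varphi(\nabla g)=\mathrm{cost}(g)$. ∎

**Lemma 2.** *$\mathrm{COA}_b$ runs in expected polynomial time. It returns an ordering that refines $\mathrm{COA}(E)$ and has clusters of at most $3b$ variables. Every mapping has $O(L^2\Lambda_b(E')+m/b)$ exceptions to it.*

**Proof.** By Definition 6, a ball of radius $t<1$ has at most $B/(1-t)$ elements. So every group has at most $8b/3$ elements.

Fix a round and an element $u$, and let $c$ be the first element with $\rho(u,c)\le R+\gamma$. If $\rho(u,c)\le R-\gamma$, then the ball of radius $\gamma$ about $u$ lies in one group, and $p(u)\ge\gamma$. For the $j$th nearest element to $u$ to be $c$ and fail this test, $R$ must be within $\gamma$ of its distance from $u$, and it must precede the $j-1$ nearer elements. This has probability at most $16\gamma/j$, and only $j\le2B$ can occur. Hence
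$$\Pr[p(u)<\gamma]\le16\gamma(1+\ln 2B)\le\tfrac12 .$$

The function $p$ is 1-Lipschitz for $\rho$, so $0\le\nabla(h+p)\le2\nabla h$. Thus $g_1$ and $g_2$ are monotone. Averaging over $\xi$ and using (1) gives $\mathbb E\,\mathrm{cost}(g_1+g_2)\le3\Lambda/\gamma$.

Since all summands of $g$ are monotone, each is constant on the flat components obtained in Step 3. Suppose that $p(u)\ge\gamma$ in some round. Then $g_2>g_1$ on the whole flat component of $u$. For a flat incidence $(v,e)$ of that component we have $g_1(v)<g_2(e)$, and so
$$\rho(v,e)\le h(v)-h(e)<p(e).$$
Therefore $v$ and $e$ share a group, and the component has at most $3b$ elements.

It follows that each variable is raised in Step 4 with probability at most $2^{-L}\le1/b$. Raising preserves monotonicity, splits the oversized components into singletons and leaves the others unchanged. The expected final cost is at most $96L^2\Lambda+m/b$, so each attempt succeeds with probability at least $1/2$.

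By Lemma 1(ii), every mapping respects the cells of $\mathrm{COA}(E)$ and restricts to a mapping of $E'$. Lemma 1(iii) completes the proof. ∎

It remains to bound $\Lambda_b$. Lemmas 3–9 concern an arbitrary system with $n$ variables, and we later apply them to $E'$. The plan is as follows. A short list of orderings serves all mappings. Where a mixed mapping expands, a single mapping imitates it on tests built from every ordering in the list. An ordering that serves this mapping then yields a good partition for the mixture. Finally, the minimax theorem exchanges the quantifiers.

**Lemma 3.** *Let $d=d_b(E)$. There is a family $\mathcal F$ of orderings with cells of at most $B$ elements such that every mapping has at most $d$ exceptions to some member. Moreover, $\ln|\mathcal F|\le2(d\ln t+n/t)$ for every $t\ge1$.*

**Proof.** Given $\varphi$, choose $Z$ as in Definition 4. List first the members of $Z$, as singletons. Then list the sets $K\cup\varphi(K)$, where $K$ runs through the strong components of $\mathrm{DiG}(\varphi)-Z$ in topological order. End with the members of $\varphi(Z)$, as singletons. This is an ordering.

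Any mapping $\psi$ with $\psi(Z)=\varphi(Z)$ maps the variables of the middle cells onto their equations. These cells are balanced, so the proof of Lemma 1(ii) shows that $\psi$ has no exception outside $Z$. One ordering for each pair $(Z,\varphi(Z))$ therefore suffices. Finally, $\sum_{i\le d}\binom ni\le t^d(1+1/t)^n$. ∎

Fix a mixed mapping $x$ and $\alpha\in(0,1]$. Starting from $W=\Omega$, repeatedly remove a nonempty set $U\subseteq W$ of at most $B$ elements whose incidences to $W\setminus U$ have $x$-weight less than $\alpha|U|$. We call this *peeling*. The partition into the removed sets and the final set $W$ cuts weight at most $2\alpha n$.

The final $W$ is empty or has more than $B$ elements. If $f:W\to[0,\infty)$ has at most $B$ nonzero values, integration over its level sets gives
$$\alpha\sum_{u\in W}f(u)\le\sum_{a\subseteq W}x_a|\nabla f(a)|,\tag{3}$$
where $a$ ranges over the incidences inside $W$.

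**Lemma 4.** *If $W\neq\emptyset$ and $\rho$ is a pseudometric on $W$, there is a nonempty $T\subseteq W$ with $|T|=O(nL/b)$ and*
$$\sum_{u\in W}\rho(u,T)=O(L/\alpha)\sum_{a\subseteq W}x_a\rho(a).$$

**Proof.** List $W$ in random order as $c_1,\dots,c_N$, and let $j_0=\lceil N/B\rceil$. For $j>j_0$ put
$$f_j(u)=\rho(u,\{c_1,\dots,c_{j-1}\})-\rho(u,\{c_1,\dots,c_j\}).$$
Then $\Pr[f_j(u)>0]\le1/j$. Let $T$ consist of $c_1,\dots,c_{j_0}$ and every $c_j$ for which $f_j$ has more than $B$ nonzero values. By Markov's inequality, $\mathbb E|T|\le j_0+(N/B)\ln B$.

Given $u$, let $j^*$ be the last index above $j_0$ with $c_{j^*}\in T$ and $f_{j^*}(u)>0$, or $j_0$ if there is none. Then
$$\rho(u,T)\le\rho(u,\{c_1,\dots,c_{j^*}\})=\sum_{j>j^*}f_j(u)\le\sum_{j:\,c_j\notin T}f_j(u).$$
Inequality (3) applies to every function in the last sum. Also, $|\nabla f_j(a)|\le2\rho(a)$, and $\nabla f_j(a)$ is nonzero with probability at most $2/j$. Hence
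$$\mathbb E\sum_{u\in W}\rho(u,T)\le\frac{4\ln B}{\alpha}\sum_{a\subseteq W}x_a\rho(a).$$
For some order, both quantities are at most three times their expectations. ∎

For the next two lemmas, fix a set $C$ of *marked* incidences, each with an end in $W$. Fix also a finite set $\mathcal T$ of *tests* $\tau\in\mathbb R^I$ with $|\tau|\le\mathbf 1_C$, one of which is $\mathbf 1_C$. Put
$$\|y\|=\max_{\tau\in\mathcal T}|y(\tau)|,\qquad H=1+\ln|\mathcal T|+nL^2/b.$$
Note that $\|y\|\le|y|_C$. We use the standard maximal inequality for independent uniform signs $\sigma_j$: if $\mathcal A$ is a finite set of vectors $t$ with $|t_j|\le w_j$, then
$$\mathbb E\max_{t\in\mathcal A}\sum_j\sigma_jt_j\le\Big(2\ln|\mathcal A|\sum_jw_j^2\Big)^{1/2}.\tag{4}$$

**Lemma 5.** *Let $\varphi,\psi$ be mappings, $y=(\varphi+\psi)/2$ and $M=x(C)+y(C)$. For every integer $1\le q\le b$ there is a mapping $\chi$ with*
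$$\|\chi-y\|=O\big(M/q+q^3LH/\alpha\big).$$

**Proof.** We may assume $W\ne\emptyset$. Put $k=\lceil qL/\alpha\rceil$.

*Dividing the cycles.* The symmetric difference of $\varphi$ and $\psi$ consists of disjoint alternating cycles. A cycle with fewer than $2qk$ elements of $W$ forms a single *piece* $j$, and $p_j$ denotes the restriction of $(\varphi-\psi)/2$ to it.

On every other cycle, divide the elements of $W$ into at least two consecutive stretches, each of size in $[qk,2qk)$. A stretch contains $q$ disjoint runs of $k$ consecutive elements of $W$. Among the paths spanned by these runs, choose one with the fewest marked incidences and call it a *zone*. The zones contain at most $2y(C)/q$ marked incidences in total.

Each zone and its successor on the cycle define a piece $j$. For $1\le i\le k$, let $p_j^i$ be the restriction of $(\varphi-\psi)/2$ to the path from the $i$th $W$-element of the first zone to the $i$th $W$-element of the second. Let $p_j$ be the average of the $p_j^i$.

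There are at most $2n$ pieces. With $w_j=|p_j|_C$, we have
$$\sum_j|p_j|\le y\ \text{ coordinatewise},\qquad\sum_jw_j\le M,\qquad w_j\le4qk.\tag{5}$$
The last bound holds because every marked incidence has an end in $W$, and a piece meets at most $4qk$ elements of $W$.

For any potential $h$, the sum $p_j^i(\nabla h)$ telescopes to plus or minus half the difference of $h$ between the ends of the path. For a whole cycle, $p_j(\nabla h)=0$. Each $W$-element of a zone is an end of two paths, so
$$\sum_j|p_j(\nabla h)|\le\frac1k\sum_{u\in W}|h(u)|.\tag{6}$$

*Mixing.* Choose independent uniform signs $\sigma_j$ and put $z=y+\sum_j\sigma_jp_j$. By (4) and (5),
$$\mathbb E\|z-y\|=O(\sqrt{qkMH}).\tag{7}$$
Let $\eta$ be the least value of $|y'-z|_C$ over mixed mappings $y'$.

If we use $p_j^1$ in place of $p_j$ on the divided cycles, we obtain a 0–1 vector $z^1$ that differs from $z$ only in the zones. The function $|y'-z^1|_C$ is affine on $[0,1]^I$, so its minimum over mixed mappings is attained at a mapping $\chi$. Therefore
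$$|\chi-z|_C\le\eta+4M/q.\tag{8}$$
It remains to bound $\mathbb E\eta$.

*The dual potential.* By linear programming duality, for each choice of signs there is a potential $h$ such that
$$\eta\le|y'-z|_C+y'(\nabla h)-\mathrm{cost}(h)\quad\text{for every nonnegative }y'\in\mathbb R^I.\tag{9}$$
Letting one coordinate of $y'$ grow shows that $\nabla h\ge-\mathbf 1_C$. Taking $y'=0$ gives $\mathrm{cost}(h)\le z(C)\le2y(C)$. By (1),
$$x(|\nabla h|)\le\mathrm{cost}(h)+2x(C)\le2M.$$

Apply Lemma 4 to $\rho(u,u')=\mathbb E|h(u)-h(u')|$, and let $c(u)$ be a nearest member of $T$ to $u$. Neither $T$ nor $c$ depends on the signs. Define $\bar h=h\circ c$ on $W$ and $\bar h=0$ elsewhere, and put $t_j=p_j(\nabla\bar h)$. By (6),
$$\mathbb E\sum_j|p_j(\nabla h)-t_j|\le\frac1k\sum_{u\in W}\rho(u,T)=O(M/q).\tag{10}$$

Let $[t_j]$ be $t_j$ truncated to $[-w_j,w_j]$. Set $a_j=\sigma_j$ if $|t_j|\le w_j$, and $a_j=-\operatorname{sign}t_j$ otherwise. In either case,
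$$|a_j-\sigma_j|\,w_j+a_jt_j\le\sigma_j[t_j].$$
The vector $y'=y+\sum_ja_jp_j$ is nonnegative by (5). Substituting it in (9) and using $y(\nabla h)=\mathrm{cost}(h)$ gives
$$\eta\le\sum_j\sigma_j[t_j]+\sum_j|p_j(\nabla h)-t_j|.\tag{11}$$

*Counting.* Round each $[t_j]$ down to a multiple of $w_j/q$, leaving it zero if $w_j=0$. This changes the first sum in (11) by at most $M/q$. The rounded vector is determined by which of the inequalities $t_j\ge iw_j/q$, for integers $-q<i\le q$, hold. There are at most $4qn$ such inequalities.

The vector $(t_j)$ is a fixed linear function of the values of $h$ on $T$. By the usual bound on the cells of a hyperplane arrangement, the number of possible rounded vectors is at most
$$\sum_{i\le|T|}\binom{4qn}{i}\le(qb)^{|T|}e^{4n/b}=e^{O(H)}.$$
Now (4), (5), (10) and (11) give $\mathbb E\eta=O(M/q+\sqrt{qkMH})$. By (7) and (8), the same bound holds for $\mathbb E\|\chi-y\|$. Since $\sqrt{qkMH}\le M/q+q^2kH$, some choice of signs proves the lemma. ∎

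**Lemma 6.** *There is an absolute constant $c_0$ with the following property. If $x$ is an average of $r$ mappings and $q$ is an integer with $c_0L\le q\le b$, then some mapping $\varphi$ satisfies*
$$\|\varphi-x\|=O\big(L\,x(C)/q+q^3L^2H/\alpha\big).$$

**Proof.** Pair the mappings and replace each pair by the mapping given by Lemma 5. After $\log_2r\le2L$ such stages, one mapping remains. Let $y_i$ be the average after stage $i$ and let $\varepsilon_i=\|y_i-x\|$, so that $\varepsilon_0=0$. Since $\mathbf 1_C$ is a test, $y_i(C)\le x(C)+\varepsilon_i$. Averaging Lemma 5 over the pairs gives
$$\varepsilon_{i+1}\le(1+O(1/q))\,\varepsilon_i+O\big(x(C)/q+q^3LH/\alpha\big).$$
The product of the factors $1+O(1/q)$ over all stages is bounded. ∎

**Lemma 7.** *Let $d=d_b(E)$ and $\Delta=d+n/b$. For every average $x$ of $r$ mappings, some partition of $\Omega$ into sets of at most $B$ elements cuts $x$-weight $O(L^{11/2}\sqrt{n\Delta})$.*

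**Proof.** Put $\alpha=L^{11/2}\sqrt{\Delta/n}$. If $n\le b$, one set suffices. The total weight is $n$, so the claim is also trivial if $\alpha>1$ or if $b$ is below an absolute constant. Exclude these cases and peel with parameter $\alpha$.

For $B\le s\le2B^2$, let $\Psi(s)$ be the minimum of
$$\sum_{K\in\mathcal Q}x(\partial K)\Big(1+\frac{\log_2|K|}{L}\Big)\tag{12}$$
over partitions $\mathcal Q$ of $W$ into sets of at most $s$ elements. The factors in parentheses lie in $[1,2]$, and $\Psi$ is nonincreasing. It suffices to prove $\Psi(B)=O(\alpha n)$.

*The tests.* Fix $s$ and a minimizer $\mathcal Q$, and mark $C=\bigcup_{K\in\mathcal Q}\partial K$. Then $x(C)\le\Psi(B)$.

Let $\Pi$ belong to the family $\mathcal F$ of Lemma 3. The *median cell* of $K\in\mathcal Q$ is the first cell of $\Pi$ at which more than half of $K$ has been listed. Split $K$ into its parts before, in and after that cell. The middle part is nonempty and has at most $B$ elements. Each other part has at most $|K|/2$ elements. Let $f_\Pi$ equal $1$, $0$ and $-1$ on the three parts respectively, and $0$ outside $W$.

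The tests are $\mathbf 1_C$ and, for each $\Pi\in\mathcal F$, two more: the restriction of $\nabla f_\Pi/2$ to $C$, and the indicator of the marked incidences cut by $\Pi$. Lemma 3 with $t=b$ gives $H=O(L^2\Delta)$. Lemma 6, with $q$ a sufficiently large constant multiple of $L^2$, provides a mapping $\varphi$ with
$$\|\varphi-x\|\le\varepsilon:=\frac{\Psi(B)}{100L}+O(L^{10}\Delta/\alpha).$$
The same $\varepsilon$ serves for all $s$.

Choose $\Pi\in\mathcal F$ to which $\varphi$ has at most $d$ exceptions. The marked incidences cut by $\Pi$ have $x$-weight at most $d+\varepsilon$.

Let $S$ be the $x$-weight of the incidences that join different parts of the same $K$. Outside $C$ we have $0\le\nabla f_\Pi\le2$, with positive values exactly on these incidences, and all of them are cut by $\Pi$. By (1),
$$\sum_{a\notin C}(x_a-\varphi_a)\nabla f_\Pi(a)=\sum_{a\in C}(\varphi_a-x_a)\nabla f_\Pi(a)\le2\varepsilon.$$
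Hence $S\le2(d+\varepsilon)$.

*Splitting.* Let $A$ be the sum, over $K\in\mathcal Q$, of the $x$-weight of those incidences of $\partial K$ whose end in $K$ is outside the middle part. Replacing each $K$ by its nonempty parts makes (12) at most $\Psi(s)+4S-A/L$. Minimality of $\mathcal Q$ gives
$$A\le8L(d+\varepsilon).\tag{13}$$
If $s\ge2B$, every part has at most $s/2$ elements, so
$$\Psi(s/2)\le\Psi(s)+8(d+\varepsilon).\tag{14}$$

*Merging.* Now take $s=B$ and unite the sets $K$ that have the same median cell. A cell meets every set whose median it is, so each union has at most $B^2$ elements. An incidence leaving a union lies in $\partial W$, or is counted in $A$, or is a marked incidence cut by $\Pi$. Therefore
$$\Psi(B^2)\le4(2\alpha n+A+d+\varepsilon).\tag{15}$$

Apply (14) for $s=2^iB$ with $1\le i\le\lceil\log_2B\rceil$, and then use (13) and (15). This gives
$$\Psi(B)\le8\alpha n+44L(d+\varepsilon)\le0.44\,\Psi(B)+O(\alpha n+L^{11}\Delta/\alpha).$$
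Since $L^{11}\Delta/\alpha=\alpha n$, the lemma follows. ∎

When the deletions leave acyclic graphs, counting mappings gives a better bound.

**Lemma 8.** *For every average $x$ of $r$ mappings, some partition of $\Omega$ into sets of at most $B$ elements cuts $x$-weight $O(L\,d_1(E)+n/b)$.*

**Proof.** Let $N$ be the number of mappings contained in the support of $x$. By the proof of Lemma 3 with $b=1$, each mapping is determined by its restriction to some set of at most $d_1$ variables. Each variable has at most $r$ incidences in the support. Thus
$$N\le\sum_{i\le d_1}\binom ni r^i\le(rb)^{d_1}e^{n/b}.$$

Put $\theta(t)=-t\ln t+(1-t)\ln(1-t)$. We use two known facts. Gurvits's inequality [12] states that $\ln N\ge\sum_a\theta(x_a)$. Vontobel [20] proved that $\Theta(p)=\sum_i\theta(p_i)$ is concave on probability vectors.

The function $\Theta$ vanishes on probability vectors with at most two positive entries, and equals $\ln(4/3)$ on uniform distributions over three entries. Given $p$, repeatedly subtract from three positive entries the least of them, until at most two remain positive. The remaining mass is at most the sum $p_{(1)}+p_{(2)}$ of the two largest original entries. Concavity therefore gives
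$$\Theta(p)\ge(1-p_{(1)}-p_{(2)})\ln(4/3).$$

At each element, select two incidences of greatest weight, or the only one. Discard every incidence that is not selected at both ends. Summing the last inequality over all elements shows that the discarded weight is at most $2\ln N/\ln(4/3)$. The remaining incidences form paths and cycles. Discarding at most $4n/B$ more of them leaves components of at most $B$ elements. ∎

**Lemma 9.** *Suppose that every average of $r$ mappings admits a partition of $\Omega$ into sets of at most $B$ elements that cuts weight at most $\beta$. Then $\Lambda_b(E)\le\beta+n/B$.*

**Proof.** Let $x$ be any mixed mapping. Sampling $r$ mappings independently with mean $x$ shows that some average $\hat x$ of $r$ mappings satisfies
$$\sum_a(\hat x_a-x_a)^2\le n/r.\tag{16}$$
The partition given for $\hat x$ leaves at most $nB$ incidences uncut. By the Cauchy–Schwarz inequality, their total weights under $x$ and $\hat x$ differ by at most $\sqrt{nB\cdot n/r}\le n/B$. Both vectors have total weight $n$, so this partition cuts $x$-weight at most $\beta+n/B$.

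By the minimax theorem, there is a random partition into sets of at most $B$ elements such that every mapping has at most $\beta+n/B$ cut incidences in expectation. Let $\rho(u,u')$ be the probability that it separates $u$ from $u'$. This is a pseudometric with $\sum_{u'}(1-\rho(u,u'))\le B$. Equation (2) supplies the required potential. ∎

We can now prove the main result.

**Theorem 1.** *Let $E$ be a finite self-contained system and $b$ a positive integer. Let $m$ be the number of variables in clusters of $\mathrm{COA}(E)$ with more than $b$ variables. In expected polynomial time, $\mathrm{COA}_b$ returns an ordering $\Pi$ that refines $\mathrm{COA}(E)$ and has clusters of at most $3b$ variables. For every mapping $\varphi$, the graph $\mathrm{DiG}(\varphi)$ is consistent with $\mathrm{PCG}(\Pi)$ outside a set $Z_\varphi$ that satisfies all of the following bounds:*

*(a)* $|Z_\varphi|=O\big((\sqrt{d_b(E)\,m}+m/\sqrt b\,)\log^8(2b)\big)$;

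*(b)* $|Z_\varphi|=O\big((d_1(E)+m/b)\log^3(2b)\big)$;

*(c)* $|Z_\varphi|=O\big(D_b(E)\log^2(2b)+m/b\big)$.

**Proof.** Let $Z_\varphi$ be the set of exceptions. If $m=0$, it is empty by Lemma 1(ii). Otherwise, by Lemmas 1 and 2, it suffices to bound $\Lambda_b(E')$.

Every mapping of $E'$ extends to a mapping of $E$, and its graph is a subgraph of the graph of the extension. So $d_b(E')\le d_b(E)$ and $d_1(E')\le d_1(E)$. Lemmas 7 and 9, applied to $E'$, give (a). Lemmas 8 and 9 give (b).

For (c), take an ordering that attains $D=D_b(E)$ and fix a mapping $\varphi_0$. Split off as singletons the equations that $\varphi_0$ assigns to its exceptions. Every set now has at most $B$ elements, and every mapping has at most $2D$ cut incidences. Restrict this partition to $E'$, and let $\rho$ be the indicator of separation. By (2), $\Lambda_b(E')\le2D$. ∎

Example 3 shows that (b) is optimal up to the logarithmic factor when $6b\le d_1\le n/2$. Part (a) has the following qualitative form.

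**Corollary 1.** *For every positive integer $b_0$ and every $\varepsilon>0$, there are $\delta>0$ and $b$ such that $d_{b_0}(E)\le\delta n$ implies $D_{3b}(E)\le\varepsilon n$ for all finite self-contained systems.*

**Proof.** Choose $b\ge b_0$ so that $\log^8(2b)/\sqrt b$ is small enough, and then choose $\delta$. Apply Theorem 1(a), using $d_b\le d_{b_0}$ and $m\le n$. ∎

Here $\delta$ depends on $b_0$. For equations of bounded average length, this dependence can be removed.

**Theorem 2.** *Let $E$ be a finite self-contained system with $n$ variables and at most $\kappa n$ incidences. If $1/b\le\delta\le1$ and $d_b(E)\le\delta n$, then*
$$D_{2b}(E)=O(\sqrt\kappa\,\delta^{1/12}\,n).$$

**Proof.** Put $b'=\lceil1/\delta\rceil\le b$, and define $L'$ and $r'$ from $b'$ as $L$ and $r$ were defined from $b$. We may assume that $n>b$, that $\kappa\le b'$, and that $\delta$ is below any fixed positive constant. In the other cases the claim is trivial.

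Let $I'$ be the set of incidences that belong to some mapping. Choose the mixed mapping $x$ that maximizes $\sum_{a\in I'}\ln x_a$. Differentiating in the direction of a mapping $\varphi$ gives $\sum_{a\in\varphi}1/x_a\le\kappa n$. By the Cauchy–Schwarz inequality,
$$\varphi(A)\le\sqrt{\kappa n\,x(A)}\qquad\text{for all }A\subseteq I.\tag{17}$$
By (16), some average $\hat x$ of $r'$ mappings satisfies $\sum_a|\hat x_a-x_a|\le n\sqrt{\kappa/r'}\le\delta n$.

Peel $\hat x$ with size parameter $b'$ and $\alpha=\delta^{1/5}$. Mark all incidences with an end in $W$. Let $\mathcal F$ be the family of Lemma 3 for the original $b$. Take as tests $\mathbf 1_C$ and, for each $\Pi\in\mathcal F$, the indicator of the marked incidences that it cuts. Lemma 3 with $t=b'$ gives $H=O(L'^2\delta n)$.

Apply Lemma 6 with size parameter $b'$ and $q=\lceil\delta^{-1/5}\rceil$. It gives a mapping $\chi$ with
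$$\|\chi-\hat x\|=O(L'^4\delta^{1/5}n)=O(\delta^{1/6}n).$$
Choose $\Pi\in\mathcal F$ to which $\chi$ has at most $\delta n$ exceptions. The peeled sets and the intersections of the cells of $\Pi$ with $W$ partition $\Omega$ into sets of at most $2b$ elements. The set $A$ of incidences cut by this partition has weight $O(\delta^{1/6}n)$ under $\hat x$, and hence under $x$.

By (17) and (2), some integer potential $g$ has $\nabla g\ge\mathbf 1_A$ and cost $O(\sqrt\kappa\,\delta^{1/12}n)$. Its flat components have at most $2b$ elements, and Lemma 1(iii) applies. ∎

**Corollary 2.** *For a class of finite self-contained systems with uniformly bounded average equation length, the following are equivalent.*

1. *For every $\varepsilon>0$ there is a $b$ such that $d_b(E)\le\varepsilon n$ throughout the class.*
2. *For every $\varepsilon>0$ there is a $b$ such that $D_b(E)\le\varepsilon n$ throughout the class.*

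**Proof.** The second statement implies the first by Lemma 1(i). The converse follows from Theorem 2, since increasing $b$ does not increase $d_b$. ∎

## 4. Conclusions

A large COA cluster need not mean that the equations leave the causal structure inside it undetermined. If every causal model of the system can be reduced to small feedback components by sufficiently few manipulations, then all these models agree, outside small sets of variables, on one finer partial causal graph. That graph can be computed from the equations alone. The cost of the final potential certifies its error for all models at once.

The results concern the incidence structure of finite systems. They make no claim about the numerical size of causal effects, and the logarithmic factors make the bounds asymptotic in character. We do not know whether the square root in Theorem 1(a) is necessary, or whether the nearly linear bound of Theorem 1(b) holds with $d_b$ in place of $d_1$.
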